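# The Restricted Isometry Cost of Dual Spectral Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor $\ell_p$-Schatten-$q$ quasi-norm of Wang et al. (2026) targets tensors with $s$ active frequency slices, each of rank at most $r$. Their theory concerns denoising, and they expect its insights to carry over to inverse problems under a restricted isometry property (RIP). We determine how much RIP the regularizer needs when the measurements are whole frames or linear combinations of frames. For all $0<p\le q\le1$, we find the smallest RIP order that guarantees exact recovery by global minimization, in the worst case over designs and slice sizes, up to constants depending only on the isometry tolerance. For the tubal nuclear norm (TNN) it is $s\min\{r,\sqrt s\}$, although order $2s$ already identifies the tensor. In general there are three rank regimes, and at large rank the order is $s^{q(4-p)/(4q-2p)}$. No symmetric, concave, nondecreasing penalty on the pooled singular values improves on the order of TNN, whereas $(p,q)=(1/2,1)$ needs only order $s^{7/6}$. For TNN, the exponent $3/2$ is also attained up to logarithms by missing frames under the discrete cosine transform, with exponentially long tubes.

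## 1. Introduction

Transformed tensor models describe multi-way data through the matrices obtained after an orthogonal transform along the third mode (Kernfeld et al., 2015). Their standard convex regularizer, TNN, adds up the singular values of all these matrices.

Wang et al. (2026) observe that real tensors often have few active frequencies as well as low rank at each one. They call this *dual spectral sparsity*, introduce the $\ell_p(S_q)$ quasi-norm to promote it, and study minimax denoising rates. Their Remark 4.1 anticipates an extension to sensing and completion under conditions such as RIP. Their conclusion asks what frequency-level weighting adds to ordinary spectral shrinkage.

**Recovery from Frames.** We study both issues when every tube is measured in the same way, as with dropped video frames or a bank of spectral filters. Low tubal rank alone cannot identify a tensor from such incomplete data, so frequency sparsity is essential. RIP of order $2s$ makes the tensor identifiable, and order $O(s)$ lets basis pursuit recover it one tube at a time (Candès & Tao, 2005). Any larger requirement is a cost of the regularizer.

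**Main Research Questions.**

**RQ1 (Order):** *Which RIP order guarantees recovery by $\ell_p(S_q)$ minimization?*

**RQ2 (Coupling):** *Can frequency weighting achieve a guarantee that no concave element-wise penalty achieves?*

**RQ3 (Transform):** *Does the obstruction occur for a transform used in practice?*

**Contributions.**

- **Sharp order (RQ1).** We prove matching worst-case bounds for all $s,r$ and $0<p\le q\le1$ (Theorem 3.1). When the rank is unrestricted, every fixed pair $(p,q)$ needs an order superlinear in $s$.
- **A polynomial separation (RQ2).** One completion instance of RIP order $c\,s\min\{r,\sqrt s\}$ defeats all symmetric, concave, nondecreasing penalties on the pooled spectrum (Theorem 4.1). Taking $p<q=1$ gets below this barrier by a power of $\min\{r,\sqrt s\}$.
- **A DCT example (RQ3).** For suitable exponentially long tubes, TNN can fail at $s$ active DCT frequencies although the observed frames have RIP of order $s^{3/2}/\operatorname{polylog}s$ (Theorem 5.1).

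Section 2 sets up the problem and Sections 3–5 answer the three questions. The appendix discusses earlier work and gives the main proofs.

## 2. Notations and Preliminaries

**Notations.** For a matrix, $\|A\|_q$ is the Schatten-$q$ quasi-norm, $\|A\|_{\rm F}$ the Frobenius norm and $\|A\|$ the spectral norm. We fix $\delta\in(0,1)$. Positive constants $c,C$ depend at most on $\delta$ and may change between occurrences.

**The Model.** Let $M\in\mathbb R^{m\times m}$ be orthogonal. A $d\times d\times m$ tensor with frames $L_1,\dots,L_m$ has transformed slices $A_j=\sum_tM_{jt}L_t$. We identify it with $\underline A=(A_1,\dots,A_m)$. The class $\mathbf T_{0,0}(s,r)$ consists of tensors with at most $s$ nonzero slices, each of rank at most $r$. The regularizer is
$$F_{p,q}(\underline A)=\sum_{j=1}^m\|A_j\|_q^p ,$$
and $F_{1,1}$ is TNN.

A *design* $\Phi\in\mathbb R^{n\times m}$ produces the matrices $(\Phi\underline A)_i=\sum_j\Phi_{ij}A_j$. Observing the frames in a set $\Omega$ corresponds to a multiple of $(M^\top)_{\Omega,:}$.

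**Definition 2.1** (RIP). A design satisfies $\mathrm{RIP}(k)$ if
$$(1-\delta)\|h\|_2^2\le\|\Phi h\|_2^2\le(1+\delta)\|h\|_2^2$$
for every $k$-sparse $h\in\mathbb R^m$.

Summing over tubes shows that this is equivalent to the same Frobenius-norm inequality on $\mathbf T_{0,0}(k,r)$, for any $r\ge1$.

**Definition 2.2** (Critical order). Let $k^*_{p,q}(s,r)$ be the least $k$ with the following property. For all dimensions and all designs satisfying $\mathrm{RIP}(k)$, every $\underline A\in\mathbf T_{0,0}(s,r)$ is the unique minimizer of $F_{p,q}(\underline X)$ subject to $\Phi\underline X=\Phi\underline A$.

## 3. Recovery under Restricted Isometry

This section answers **RQ1**.

**Challenges.** RIP controls Frobenius norms, while the penalty also depends on ranks. A tensor in the kernel can have high rank on a few slices and rank one elsewhere. The problem is to find how large this imbalance can be.

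**Theorem 3.1** (Sharp RIP order). *For all $s,r\ge1$ and $0<p\le q\le1$,*
$$c\,\mathsf K\le k^*_{p,q}(s,r)\le C\,\mathsf K,\qquad \mathsf K=\min\{\mathsf K_1,\mathsf K_2,\mathsf K_3\},$$
*where*
$$\mathsf K_1=s\,r^{\frac{p(2-q)}{q(2-p)}},\qquad \mathsf K_2=s^{\frac{4-p}{4-2p}}\,r^{\frac{2p(1-q)}{q(2-p)}},\qquad \mathsf K_3=s^{\alpha},\qquad \alpha=\frac{q(4-p)}{4q-2p}.$$
*The constants do not depend on $p$ or $q$.*

The three terms correspond to three ranges of the rank.

**I ($r\le\sqrt s$).** The minimum is $\mathsf K_1$. Comparing Schatten and Frobenius norms slice by slice is sharp.

**II ($\sqrt s\le r\le s^{\alpha/2}$).** The minimum is $\mathsf K_2$. Further rank has a cost only when $q<1$.

**III ($r\ge s^{\alpha/2}$).** The minimum is $\mathsf K_3$, which involves neither rank nor slice size.

The upper bounds in II and III come from a dimension-free inequality. For a subspace $E\subset\mathbb R^m$, say that $\underline H$ *has tubes in $E$* if $(H_j(a,b))_{j\le m}\in E$ for every position $(a,b)$.

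**Theorem 3.2** (Matrix-valued null space inequality). *Let $J\subset[m]$, and suppose that*
$$\|h\|_2\le\kappa\|h_J\|_1\quad\text{for all }h\in E.\tag{1}$$
*Then for $0<q\le1$ and every $\underline H$ with tubes in $E$, of any slice size,*
$$\Big(\sum_{j=1}^m\|H_j\|_q^4\Big)^{1/4}\le\kappa^{1/q}\Big(\sum_{j\in J}\|H_j\|_q^q\Big)^{1/q}.$$

Up to a constant, the case $q=1$ is a form of a theorem of Randrianantoanina (1998); see Appendix A.

*Remark 3.3.* Random DCT frames satisfy RIP with polylogarithmic oversampling (Rudelson & Vershynin, 2008). Hence, with high probability, $s^{3/2}\operatorname{polylog}m$ random frames let TNN recover all tensors with $s$ active frequencies, whatever their ranks and slice size.

*Remark 3.4.* If $p>q$ and $r\ge2$, every design with a nonzero kernel fails. Take $h\in\ker\Phi$ with $h_j=1$, and let the only nonzero slice be $A_j=\operatorname{diag}(R,1)$. Its penalty is at least $R^p+R^{p-q}$. Subtracting $(h_ie_2e_2^\top)_i$ leaves penalty $R^p+\sum_{i\ne j}|h_i|^p$, which is smaller for large $R$.

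## 4. The Contribution of Frequency Weighting

This section answers **RQ2**. Call a penalty *frequency-blind* if it is a symmetric, concave, coordinatewise nondecreasing function of the $md$ pooled singular values. Examples are TNN, the Schatten-$q$ penalties, average rank, log-determinant penalties and the pooled $\ell_1-\ell_2$ penalty.

**Theorem 4.1** (Completion lower bounds). *Let $k\ge s$ and $d\ge r$. In each case below there exist*

- *a length $m\le Ck$ and an orthogonal $M$ with $\max|M_{jt}|\le C\sqrt{\log m/m}$;*
- *a set of $m-2k$ observed frames whose design satisfies $\mathrm{RIP}(k)$;*
- *distinct tensors $\underline A\in\mathbf T_{0,0}(s,r)$ and $\underline A'$ that agree on these frames,*

*with the stated property.*

**I.** *If $k\le c\,s\min\{r,\sqrt s\}$, then $g(\underline A')\le g(\underline A)$ for every frequency-blind penalty $g$.*

**II.** *If $0<p\le q\le1$ and $k\le c\,\mathsf K$, then $F_{p,q}(\underline A')\le\frac12F_{p,q}(\underline A)$.*

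Thus TNN has the best order among frequency-blind penalties. At large rank, $\ell_p(S_q)$ has a smaller exponent exactly when $q>3p/(2+p)$.

*Table 1.* The large-rank exponent. S1–S3 are the settings used by Wang et al. (2026).

| Penalty | $(p,q)$ | $\alpha$ |
|---|---|---|
| Schatten-$1/2$ | $(1/2,1/2)$ | $7/4$ |
| S1 | $(0.60,0.61)$ | $1.673$ |
| S2 | $(0.70,0.71)$ | $1.627$ |
| S3 | $(0.80,0.81)$ | $1.580$ |
| TNN | $(1,1)$ | $3/2$ |
| $\ell_{1/2}(S_1)$ | $(1/2,1)$ | $7/6$ |

For fixed $p$, the choice $q=1$ minimizes $\mathsf K$. Since the constants are uniform, $q=1$ and $p=1/\log(es)$ attain order $O(s)$.

**Corollary 4.2** (Tuning does not remove the failure). *In case II, let $\underline{\hat A}$ be a global minimizer of $\mathrm{loss}(\Phi\underline X)+\lambda F_{p,q}(\underline X)$, for any real-valued loss and any $\lambda>0$. Then $F_{p,q}(\underline{\hat A}-\underline A)\ge\frac14F_{p,q}(\underline A)$.*

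*Proof.* Write $F=F_{p,q}$ and $\underline\Delta=\underline{\hat A}-\underline A$. The tensor $\underline A'+\underline\Delta$ has the same loss as $\underline{\hat A}$. By subadditivity,
$$F(\underline A)-F(\underline\Delta)\le F(\underline{\hat A})\le F(\underline A')+F(\underline\Delta).\qquad\square$$

## 5. Missing Frames under the DCT

This section answers **RQ3**. Theorem 4.1 chooses the transform to suit the example. We now fix the orthonormal DCT-II, the default transform of Wang et al. (2026).

**Challenges.** The kernel can no longer be prescribed freely. A correlation between two cosine columns recurs at translates of their frequencies, and RIP must survive all these copies.

**Theorem 5.1** (DCT lower bound). *For every sufficiently large power of four $s$, there are $m\le\exp(s^C)$ and $\Omega\subset[m]$ with $|\Omega|\le s^C$ such that the following hold for the DCT of length $m$.*

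1. *The design $\sqrt{m/|\Omega|}\,(M^\top)_{\Omega,:}$ satisfies $\mathrm{RIP}(\lfloor s^{3/2}/\log^Cs\rfloor)$.*
2. *Some nonzero tensor in $\mathbf T_{0,0}(s,\sqrt s)$ agrees on $\Omega$ with a tensor of at most half its TNN.*

By Theorem 3.1, only the logarithmic factor in this order can be improved.

## 6. Conclusion

For frame measurements, RIP at the identifiability order does not guarantee recovery by any fixed $\ell_p(S_q)$ penalty over all ranks. Theorem 3.1 gives the required order. In this model, frequency weighting reduces a polynomial loss that no frequency-blind penalty avoids.

**Limitations and Open Questions.**

**(i)** The lower bounds use constructed designs. We do not know whether random frames need a superlinear order. Independent sampling of individual entries is also outside our model.

**(ii)** The results concern global minimizers. They do not describe the iterates of a nonconvex solver.

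**(iii)** Theorem 5.1 treats only TNN and uses exponentially long tubes. DCT examples of polynomial length remain open.

---

# Appendix

## A. Comparison with Prior Work

**Joint Sparsity.** With Euclidean norms on the slices, RIP of order $O(s)$ suffices (Eldar & Mishali, 2009), and the scalar and vector null space properties coincide (Lai & Liu, 2011). Null space conditions for general structures and for sums of nuclear norms appear in Juditsky et al. (2012) and Heuer et al. (2019). Our question is the quantitative one of which RIP order forces recovery for Schatten penalties.

**Tensor Recovery.** Guarantees such as that of Lu et al. (2018) use measurements that mix all entries. A frame design with a nonzero kernel annihilates a tensor of tubal rank one, so guarantees based on tubal-rank RIP do not apply. For TNN, the usual low-rank argument (Recht et al., 2010) gives order $sr$, and the triangle inequality gives order $s^2$. Theorem 3.1 replaces $\min\{sr,s^2\}$ by the optimal $\min\{sr,s^{3/2}\}$.

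**Operator Ideals.** The closest mathematical antecedent is Randrianantoanina (1998). He proved that absolutely summing maps from a $C^*$-algebra into Hilbert space factor through the Schatten class $S_4$, and that $4$ is optimal. Our exponent $3/2$ is the recovery counterpart of his exponent $4$. We claim no novelty for the case $q=1$ of Theorem 3.2 and prove it for completeness. The phenomenon behind our basic example goes back to Gordon & Lewis (1974).

The extension to $q<1$ uses a change of density in the manner of Lewis (1978), and Maurey-type extrapolation as in Pisier (2009). The DCT construction uses classical Riesz products and lacunary transference. The new results are the quasi-norm inequality, the sharp orders with matching completion instances, and the DCT example.

## B. Additional Preliminaries and Lemmas

We use the following published facts.

**(F1)** Hölder's inequality holds for all positive Schatten exponents, and $\|\cdot\|_q^q$ is subadditive for $q\le1$ (McCarthy, 1967). Hence $\|\cdot\|_q^p$ is subadditive for $p\le q\le1$.

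**(F2)** A polynomial $f$ of degree at most $l$ in independent uniform signs satisfies $\|f\|_{L_t}\le(t-1)^{l/2}\|f\|_{L_2}$ for $t\ge2$. Consequently $\mathbb P(|f|>y\|f\|_{L_2})\le\exp(-c_ly^{2/l})$ for $y\ge C_l$ (O'Donnell, 2014, Chapter 9).

**(F3)** Let $X\in\mathbb R^n$ be centered and isotropic, with $\|X\|_2^2=n$ and sixth moments of unit marginals at most $B$. For $N\ge2n$ samples, the empirical covariance is within $C_B\sqrt{n/N}$ of the identity in spectral norm with probability at least $1-1/n$ (Tikhomirov, 2018, Corollary 2).

**Lemma B.1.** *If $\Phi$ satisfies $\mathrm{RIP}(k)$, $k\ge2$ and $|J^c|\le k/2$, then $E=\ker\Phi$ satisfies (1) with $\kappa\le Ck^{-1/2}$.*

*Proof.* Given $h\in E$, split $J$ into blocks $T_1,T_2,\dots$ of size $l=\lfloor k/2\rfloor$ in decreasing order of $|h_j|$. Then $\sum_{i\ge2}\|h_{T_i}\|_2\le l^{-1/2}\|h_J\|_1$. Since $\Phi h=0$, RIP gives
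$$\sqrt{1-\delta}\,\|h_{J^c\cup T_1}\|_2\le\sqrt{1+\delta}\sum_{i\ge2}\|h_{T_i}\|_2.$$
The triangle inequality finishes the proof. $\square$

**Lemma B.2.** *Under (1), every $\underline H$ with tubes in $E$ satisfies $(\sum_j\|H_j\|_{\rm F}^2)^{1/2}\le\kappa\sum_{j\in J}\|H_j\|_{\rm F}$.*

*Proof.* Square (1), sum over tubes, and apply Minkowski's inequality. $\square$

**Lemma B.3.** *Let $0<q<1$ and $t=2q/(1-q)$. For positive definite $X,Y$ and any $R$,*
$$\|R\|_1\le\|XRY\|_q^q\,\|X^{-t/2}RY^{-t/2}\|^{1-q}.$$

*Proof.* By the three-lines theorem, $z\mapsto\log\|X^zRY^z\|$ is convex on $\mathbb R$. Apply this to exterior powers, using $0=q\cdot1+(1-q)(-t/2)$. For every $l$,
$$\prod_{i\le l}\sigma_i(R)\le\prod_{i\le l}\Big(\sigma_i(XRY)^q\,\|X^{-t/2}RY^{-t/2}\|^{1-q}\Big).$$
Weak log-majorization implies the corresponding inequality for sums (Bhatia, 1997, Chapter II). $\square$

**Lemma B.4** (Sampling Walsh polynomials). *For $\varepsilon\in(0,1)$ there is an integer $C_0\ge4$ with the following property. Let $W$ be spanned by $2k$ distinct nonconstant Walsh monomials of degree at most four, and let $N=C_0k$. There are points $\omega_1,\dots,\omega_N$ such that, for all $f\in W$ with $\mathbb Ef^2=1$ and all $|T|\le k$,*
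$$\sum_{j\le N}f(\omega_j)^2\ge(1-\varepsilon)N,\qquad\sum_{j\in T}f(\omega_j)^2\le4\varepsilon N.$$

*Proof.* Sample independent uniform points and write $\mathbb E_N$ for the empirical mean. By (F2) and (F3), for large $C_0$ we have $|\mathbb E_Nf^2-1|\le\varepsilon$ for all unit $f$, with probability at least $1/2$.

Put $b^2=3^8/\varepsilon$ and $\varphi(x)=\min\{x^2,b^2\}$. By (F2), $\mathbb E\varphi(f)\ge1-\mathbb Ef^4/b^2\ge1-\varepsilon$. Symmetrization and contraction give
$$\mathbb E\sup_{\|f\|_{L_2}\le1}(\mathbb E-\mathbb E_N)\varphi(f)\le4b\sqrt{2k/N}.$$
For large $C_0$, this nonnegative supremum is at most $\varepsilon$ with probability at least $3/4$. On both events,
$$\frac1N\sum_{j\in T}f(\omega_j)^2\le\mathbb E_N\big(f^2-\varphi(f)\big)+\frac{b^2k}{N}\le3\varepsilon+\frac{b^2}{C_0}\le4\varepsilon.\qquad\square$$

**The Exponents.** Write $u=1/p$ and $v=1/q$, so $u\ge v\ge1$. For $k\ge s$ define
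$$\rho(k)=(s/k)^{u-1/2}\min\{r,\sqrt s\}^{1/2}\min\{r,\sqrt k\}^{v-1}.$$
Separating the cases $r\le\sqrt s$, $\sqrt s\le r\le\sqrt k$ and $r\ge\sqrt k$ gives $\rho=\min\{\rho_1,\rho_2,\rho_3\}$, where
$$\begin{aligned}
\rho_1&=s^{u-1/2}r^{v-1/2}k^{1/2-u}=(\mathsf K_1/k)^{u-1/2},\\
\rho_2&=s^{u-1/4}r^{v-1}k^{1/2-u}=(\mathsf K_2/k)^{u-1/2},\\
\rho_3&=s^{u-1/4}k^{v/2-u}=(\mathsf K_3/k)^{u-v/2}.
\end{aligned}$$
The three outer exponents are at least $u/2$. Therefore
$$\rho(k)\ge(\mathsf K/k)^{u/2}\ \text{ if }k\le\mathsf K,\qquad\rho(k)\le(\mathsf K/k)^{u/2}\ \text{ if }k\ge\mathsf K.\tag{2}$$
Note also that $\mathsf K\ge s$.

## C. Proofs of the Sharp Order

### C.1. Lower Bounds: Proof of Theorem 4.1

**Step 1: The tensor.** Let $\varepsilon=\delta/6$ and $N=C_0k$. Let $a$ be the largest power of two not exceeding $\min\{r,\sqrt s\}$. Let $D=ab$ be a power of two with $a\le D\le\min\{r,\sqrt k\}$, to be chosen later. Put $t=\lfloor s/a^2\rfloor$ and $s_0=ta^2\in[s/2,s]$.

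Tensor products of
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$
give orthogonal $a\times a$ matrices $U_1,\dots,U_{a^2}$ that are mutually orthogonal in the Frobenius inner product.

Take sign variables $x,y\in\{\pm1\}^a$ and $w\in\{\pm1\}^b$. The entries of $xy^\top\otimes ww^\top$ comprise at most $D^2\le k$ distinct nonconstant Walsh monomials. Add fresh sign variables until there are $2k$ monomials, and let $W$ be their span. Choose points $\omega_j=(x_j,y_j,w_j,\dots)$ by Lemma B.4.

Define $\underline H$ with $m=s_0+N$ slices of two kinds:

- *Head slices:* $t$ copies of each $\tau\,U_i\otimes I_b$, where $\tau=D^{-1}\sqrt{\varepsilon Na/s_0}$.
- *Tail slices:* $D^{-1}x_jy_j^\top\otimes w_jw_j^\top$ for $j\le N$.

A head slice has $D$ singular values equal to $\tau$. A tail slice has one nonzero singular value, equal to $1$. Let $\underline A$ be the head part and $\underline A'=\underline A-\underline H$. Pad with zeros to reach size $d$.

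**Step 2: The design.** For $f\in W$, let $\hat f$ be the $a\times a$ matrix of its coefficients on the entries of $xy^\top$. Define $h(f)\in\mathbb R^m$ to have tail coordinates $f(\omega_j)$ and head coordinates $\tau D\langle U_i,\hat f\rangle$, each repeated $t$ times. By Lemma B.4, $E=h(W)$ has dimension $2k$.

For $f=D^{-1}\langle B,xy^\top\otimes ww^\top\rangle$ we have $D\langle U_i,\hat f\rangle=\langle B,U_i\otimes I_b\rangle$. Thus $h(f)=(\langle B,H_j\rangle)_j$, and $\underline H$ has tubes in $E$.

If $\mathbb Ef^2=1$, the head coordinates have total square $t\tau^2D^2a\|\hat f\|_{\rm F}^2\le\varepsilon N$. Lemma B.4 now gives
$$\|h_T\|_2^2\le\frac{5\varepsilon}{1-\varepsilon}\|h\|_2^2\le\delta\|h\|_2^2\qquad(h\in E,\ |T|\le k).$$
By duality, $\|P_Ez\|_2^2\le\delta\|z\|_2^2$ for every $k$-sparse $z$, where $P_E$ is the orthogonal projection onto $E$. So any $\Phi$ whose rows form an orthonormal basis of $E^\perp$ satisfies $\mathrm{RIP}(k)$ and annihilates $\underline H$.

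Let the observed columns of $M$ be such a basis, and let the missing columns be an orthonormal basis of $E$. Both spaces have dimension at least $cm$. For uniformly random bases, spherical concentration and a union bound give $\max|M_{jt}|\le C\sqrt{\log m/m}$ with positive probability.

**Step 3: Case I.** Take $D=a$. For small $c$, the hypothesis gives $N\le\varepsilon s_0a$. The spectrum of $\underline A$ then has $s_0a\ge N$ equal nonzero entries, with sum $\sqrt{\varepsilon Ns_0a}\ge N$.

Decrease these entries equally until their sum is $N$. The resulting vector is an average of permutations of $(1,\dots,1,0,\dots,0)$ with $N$ ones, which is the spectrum of $\underline A'$. Monotonicity, concavity and symmetry give $g(\underline A)\ge g(\underline A')$.

**Step 4: Case II.** Take $D$ as large as allowed. Since $F_{p,q}(\underline A)=s_0(D^v\tau)^p$ and $F_{p,q}(\underline A')=N$,
$$\left(\frac{F_{p,q}(\underline A)}{F_{p,q}(\underline A')}\right)^{u}=\sqrt\varepsilon\,(s_0/N)^{u-1/2}a^{1/2}D^{v-1}\ge c_1^{\,u}\rho(k),$$
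where $c_1$ depends only on $\delta$. By (2), the ratio of penalties is at least $c_1\sqrt{\mathsf K/k}$. This is at least $2$ when $c$ is small. $\square$

### C.2. Proof of Theorem 3.2

Multiplying all slices on the left and right by fixed matrices keeps the tubes in $E$. By (1), a vector annihilated by every $H_j$ with $j\in J$ is annihilated by all slices, and likewise for the transposes. We may therefore restrict to subspaces on which $\sum_JH_jH_j^\top$ and $\sum_JH_j^\top H_j$ are invertible.

**Step 1: The case $q=1$.** List the singular triples $(\sigma_\nu,x_\nu,y_\nu)$ of all slices in $J$. Set
$$P=\sum_\nu\sigma_\nu x_\nu x_\nu^\top,\qquad Q=\sum_\nu\sigma_\nu y_\nu y_\nu^\top,\qquad N=\operatorname{tr}P=\operatorname{tr}Q=\sum_{j\in J}\|H_j\|_1.\tag{3}$$
Let $G_j=P^{-1/4}H_jQ^{-1/4}$ and $\Gamma_{ij}=\langle G_i,G_j\rangle$. All rows and columns of $\Gamma$ lie in $E$. Lemma B.2 followed by (1) gives
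$$\|\Gamma\|_{\rm F}\le\kappa\sum_{i\in J}\|\Gamma_{i,:}\|_2\le\kappa^2\sum_{i,j\in J}|\Gamma_{ij}|.$$
By Cauchy–Schwarz,
$$\sum_{i,j\in J}|\Gamma_{ij}|\le\sum_{\nu,\nu'}\sigma_\nu\sigma_{\nu'}\,|x_\nu^\top P^{-1/2}x_{\nu'}|\,|y_\nu^\top Q^{-1/2}y_{\nu'}|\le\sqrt{\operatorname{tr}P\,\operatorname{tr}Q}=N.$$
Hölder's inequality gives $\|H_j\|_1\le\|P^{1/4}\|_4\|G_j\|_{\rm F}\|Q^{1/4}\|_4=\sqrt{N\Gamma_{jj}}$. Hence
$$\sum_j\|H_j\|_1^4\le N^2\|\Gamma\|_{\rm F}^2\le\kappa^4N^4.$$

**Step 2: A change of density for $q<1$.** Let $t=2q/(1-q)$. Over invertible $X,Y$, minimize
$$\|X\|_t\,\|Y\|_t\sum_{j\in J}\|X^{-1}H_jY^{-1}\|_1.$$
Normalize $\|X\|_t=\|Y\|_t=1$, so that $\|X\|,\|Y\|\le1$. The objective then dominates both $\sum_J\|X^{-1}H_j\|_{\rm F}$ and $\sum_J\|H_jY^{-1}\|_{\rm F}$. By our initial reduction, the inverses are bounded on sublevel sets, so a minimizer exists. Polar decomposition lets us take $X,Y$ positive definite.

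Put $R_j=X^{-1}H_jY^{-1}$, and now define $P,Q,N$ by (3) for the slices $R_j$. Replace $X$ by $X(I+\eta Z)^{-1}$ with $Z$ symmetric. Its quasi-norm becomes $1-\eta\operatorname{tr}(X^tZ)+O(\eta^2)$. The sum of nuclear norms becomes at most
$$\sum_\nu\sigma_\nu\|(I+\eta Z)x_\nu\|_2=N+\eta\operatorname{tr}(PZ)+O(\eta^2).$$
Minimality for both signs of $\eta$ forces $P=NX^t$. In the same way, $Q=NY^t$.

**Step 3: Extrapolation.** For any $j$ and vectors $x,y$, (1) and Cauchy–Schwarz give
$$|x^\top R_jy|\le\kappa\sum_{i\in J}|x^\top R_iy|\le\kappa\sqrt{x^\top Px}\,\sqrt{y^\top Qy}.$$
Thus $\|X^{-t/2}R_jY^{-t/2}\|\le\kappa N$. Summing Lemma B.3 over $J$ yields
$$N\le(\kappa N)^{1-q}\sum_{j\in J}\|H_j\|_q^q,\qquad\text{so}\qquad N\le\kappa^{1/q-1}\Big(\sum_{j\in J}\|H_j\|_q^q\Big)^{1/q}.$$
Since $1/q=1+2/t$, Hölder's inequality gives $\|H_j\|_q\le\|R_j\|_1$. Step 1 applied to $\underline R$ gives $(\sum_j\|R_j\|_1^4)^{1/4}\le\kappa N$. These three bounds prove the theorem. $\square$

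### C.3. Proof of Theorem 3.1

**Lower bound.** If $\lfloor c\mathsf K\rfloor\ge s$, apply Theorem 4.1(II) at that order. Otherwise $\mathsf K<s/c$. Take $m=s$ and let $\Phi$ be the projection orthogonal to the all-ones vector. It satisfies $\mathrm{RIP}(\lfloor\delta s\rfloor)$ and annihilates a nonzero member of $\mathbf T_{0,0}(s,1)$. Hence $k^*\ge\delta s\ge c\delta\,\mathsf K$.

**Upper bound.** Suppose $k\ge4\mathsf K$ and $\Phi$ satisfies $\mathrm{RIP}(k)$. Let $\underline A\in\mathbf T_{0,0}(s,r)$ have support $S$, and let $\underline H\ne0$ have tubes in $\ker\Phi$. Let $\Pi_j$ project onto the column space of $A_j$. By (F1),
$$\|A_j+H_j\|_q^p\ge\|A_j+\Pi_jH_j\|_q^p\ge\|A_j\|_q^p-\|\Pi_jH_j\|_q^p.$$
It therefore suffices to prove $\mathsf a<\mathsf b$, where
$$\mathsf a=\Big(\sum_{j\in S}\|\Pi_jH_j\|_q^p\Big)^{u},\qquad\mathsf b=\Big(\sum_{j\notin S}\|H_j\|_q^p\Big)^{u}.$$
RIP implies $\mathsf b>0$.

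Let $l=\lfloor k/4\rfloor$. Form $J$ by removing from $S^c$ the $l$ slices with largest $\|H_j\|_q$. Then $|J^c|\le k/2$, so Lemma B.1 applies. Each slice in $J$ has $\|H_j\|_q\le l^{-u}\mathsf b$, and hence
$$\sum_{j\in J}\|H_j\|_q\le l^{1-u}\mathsf b,\qquad\Big(\sum_{j\in J}\|H_j\|_q^q\Big)^{v}\le l^{v-u}\mathsf b.$$
Since $\Pi_jH_j$ has rank at most $r$,
$$\|\Pi_jH_j\|_q\le\min\{r^{v-1/2}\|H_j\|_{\rm F},\ r^{v-1}\|H_j\|_1,\ \|H_j\|_q\}.$$
Apply Hölder's inequality on $S$ to each of these three bounds. Then use, respectively, Lemma B.2, Theorem 3.2 with exponent $1$, and Theorem 3.2 with exponent $q$. Because $\|H_j\|_{\rm F}\le\|H_j\|_1\le\|H_j\|_q$, we obtain
$$\frac{\mathsf a}{\mathsf b}\le\min\big\{s^{u-1/2}r^{v-1/2}\kappa l^{1-u},\ \ s^{u-1/4}r^{v-1}\kappa l^{1-u},\ \ s^{u-1/4}\kappa^vl^{v-u}\big\}\le C_1^{\,u}\rho(k).$$
Here $C_1$ depends only on $\delta$. By (2), the right side is less than $1$ once $k>C_1^2\mathsf K$. $\square$

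## D. Proof of Theorem 5.1

We build a probability measure on a torus under which sparse trigonometric polynomials nearly keep their norms, while one matrix-valued polynomial nearly vanishes. We then transfer it to the DCT grid.

### D.1. A Lemma on Translated Correlations

For a symmetric matrix $G$, let $\|G\|_{(k)}$ be the largest spectral norm of a principal submatrix of size at most $k$.

**Lemma D.1.** *Let $G\in\mathbb R^{V\times V}$ be symmetric with zero diagonal. Define $g$ on $\mathbb Z^V$ by $g(\pm e_i\pm e_j)=G_{ij}$ for $i\ne j$ and all choices of signs, and $g=0$ elsewhere. Every $k$-sparse $a:\mathbb Z^V\to\mathbb C$ with $\|a\|_2=1$ satisfies*
$$\Big|\sum_{x,y}\bar a_xa_y\,g(x-y)\Big|\le C\log^2(2k)\Big(\|G\|_{(k)}+\sqrt k\max_{i,j}|G_{ij}|\Big).$$

*Proof.* Split a finite set $X\subset\mathbb Z^V$ recursively into two nonempty parts by coordinate hyperplanes at half-integer levels. At each split, give every point of the smaller part the unit step towards the hyperplane, breaking ties arbitrarily. Each $x$ receives a set $\mathcal E_X(x)$ of at most $\log_2|X|$ steps. Considering the split that separates two points shows:

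$(*)$ If $x,y\in X$ and $\|x-y\|_\infty=1$, one of them receives a step that moves it closer to the other.

Let $T$ be the support of $a$, and let $X=T\cup\bigcup_{x\in T}(x+\mathcal E_T(x))$. For $x\in X$, put $O(x)=x+(\mathcal E_X(x)\cup\mathcal E_T(x))$, with $\mathcal E_T$ empty outside $T$. Then $|O(x)|\le\Delta:=C\log(2k)$.

For $z\in\mathbb Z^V$, let $b_z(i)$ be the sum of $a_x$ over those $x=z\pm e_i$ in $T$ with $z\in O(x)$. The vectors $b_z$ are $k$-sparse and $\sum_z\|b_z\|_2^2\le2\Delta$. Therefore
$$\Big|\sum_{x,y\in T}\bar a_xa_y\,g(x-y)\,|O(x)\cap O(y)|\Big|=\Big|\sum_zb_z^*Gb_z\Big|\le2\Delta\|G\|_{(k)}.$$

A pair with $g(x-y)\ne0$ has two common lattice neighbours, so its multiplicity $|O(x)\cap O(y)|$ is $0$, $1$ or $2$.

- If it is $2$, then $y$ is determined by $x$ and two elements of $O(x)$.
- If it is $0$, apply $(*)$ to $T$. After possibly swapping $x$ and $y$, some common neighbour $z$ lies in $O(x)\cap X$. Since $z\notin O(y)$, applying $(*)$ to $X$ gives $y\in O(z)$.

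So each unordered pair of multiplicity other than $1$ can be charged to an endpoint, with at most $2\Delta^2$ pairs per point. Their total effect is at most
$$4\Delta^2\max|G_{ij}|\sum_x|a_x|\le4\Delta^2\sqrt k\max|G_{ij}|.\qquad\square$$

### D.2. The Construction

Write $s=D^2$, and set
$$\Lambda=\log s,\qquad L=s^8,\qquad\lambda=4s^{-1/4},\qquad\gamma=s^{-3/2},\qquad k=\lfloor s^{3/2}/\Lambda^{C_*}\rfloor,$$
where the constant $C_*$ is chosen last. With $U_i$ as in Appendix C.1, now of size $D$, define an isometry $\iota:\mathbb R^s\to\mathbb R^{D\times D}$ by $\iota(e_i)=U_i/\sqrt D$. Then $\|\iota(e_i)\|_1=s^{1/4}$.

**Step 1: Rank-one directions.** For independent uniform sign vectors $x_j,y_j$, let $z_j=\iota^{-1}(x_jy_j^\top/D)$, $j\le L$. These are unit vectors with $\mathbb Ez_jz_j^\top=I/s$ and $\|\iota(z_j)\|_1=1$.

Let $\theta_1,\dots,\theta_s$ be independent uniform angles and $\xi=(\cos\theta_i)_{i\le s}$. For $\nu\in\mathbb Z^s$, put $T_{\nu,l}=\mathbb E[e^{\mathrm i\langle\nu,\theta\rangle}\xi^{\otimes l}]$ and $|\nu|=\|\nu\|_1$. An entry of $T_{\nu,l}$ is nonzero only if each index $i$ occurs $|\nu_i|$ times plus a nonnegative even number of times. So $T_{\nu,l}=0$ unless $l-|\nu|$ is nonnegative and even, in which case $\|T_{\nu,l}\|_{\rm F}^2\le l!\,s^{(l-|\nu|)/2}$.

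With probability $1-o(1)$, the following three properties hold.

**(Z1)** $\|\frac sL\sum_jz_jz_j^\top-I\|\le s^{-5/2}$.

**(Z2)** For $l\le5$, all $\nu$ and all distinct $j_1,\dots,j_l$,
$$|\langle T_{\nu,l},z_{j_1}\otimes\cdots\otimes z_{j_l}\rangle|\le\Lambda^Cs^{-(l+|\nu|)/4}.$$

**(Z3)** $\|\sum_{j\in R}z_jz_j^\top\|\le\Lambda^C(k/s+s^{1/4})$ whenever $|R|\le2k$.

For (Z1), the expected squared Frobenius error is at most $s^2/L$, and Markov's inequality applies. The expression in (Z2) is a polynomial of degree at most ten in signs, with second moment $s^{-l}\|T_{\nu,l}\|_{\rm F}^2$. Apply (F2) and a union bound over polynomially many choices. The case $l=2$, $\nu=0$ gives $|\langle z_j,z_{j'}\rangle|\le\Lambda^Cs^{-1/2}$ for $j\ne j'$.

For (Z3), take an $s^{-1/2}$-net of the unit sphere, of size at most $e^{s\Lambda}$. Fix a unit vector $g$ and a level $y\ge C\Lambda$. By (F2), the probability that at least $n$ indices satisfy $|\langle z_j,g\rangle|>y/\sqrt s$ is at most $(Le^{-cy})^n\le e^{-cyn/2}$. A union bound over the net and dyadic levels $y\le\sqrt s$ shows that every unit $g$ has at most $Cs\Lambda/y$ such indices.

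Now split $\sum_{j\in R}\langle z_j,g\rangle^2$ by level. Levels below $C\Lambda$ contribute at most $C\Lambda^2k/s$. Dyadic levels from $C\Lambda$ to $s^{1/4}$ contribute at most $C\Lambda s^{1/4}$ in total. At most $C\Lambda s^{3/4}$ vectors remain, and Gershgorin's theorem bounds the norm of their Gram matrix by $\Lambda^Cs^{1/4}$. This proves (Z3). Fix vectors with all three properties.

**Step 2: A measure on a torus.** An angle has *bias* $\beta\in[-\frac12,\frac12]$ if its density is $1+2\beta\cos\theta$. Its Fourier coefficients at $\pm1$ equal $\beta$, and all higher ones vanish. We draw angles in rounds, conditionally independently within each round. Each angle $\theta_j$ has a fixed weight $w_j\in\mathbb R^s$. The *residual* is the sum of $w_j\cos\theta_j$ over the angles drawn so far.

- *Head.* Draw the $s$ uniform angles above, with weights $e_i$.
- *Tail.* For each $j\le L$, draw an angle with weight $\frac{s}{\lambda L}z_j$. Its bias $\beta_j$ is $-\lambda\langle z_j,\xi\rangle$, clipped to $[-\frac12,\frac12]$.
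- *Corrections.* For $t=0,\dots,s-1$, put $\epsilon_t=2^{1-t}s^{-2}$ and let $R$ be the current residual. For each $i\le s$, draw $L$ angles with weight $\frac{\epsilon_t}{\gamma L}e_i$. Their bias is $-\gamma R_i/\epsilon_t$, clipped to $[-\gamma,\gamma]$.

This defines a law $\mu$ on $\mathbb T^V$ with $L\le V\le2s^{10}$. Write $R(\theta)=\sum_jw_j\cos\theta_j$ for the final residual. The weights satisfy
$$\sum_{\rm head}\|\iota(w_j)\|_1=s^{5/4},\qquad\sum_{\rm other}\|\iota(w_j)\|_1\le\tfrac14s^{5/4}+4s^{3/4}.\tag{4}$$

By Hoeffding's inequality, some tail bias is clipped with probability at most $e^{-c\sqrt s}$. If none is clipped, (Z1) bounds the conditional mean of the residual after the tail round by $s^{-2}$. Each coordinate deviates from that mean by more than $s^{-2}$ with probability at most $2e^{-\lambda^2s^2/2}$.

If $\|R\|_\infty\le\epsilon_t$ before correction $t$, the new residual has conditional mean zero. Each of its coordinates exceeds $\epsilon_t/2$ in modulus with probability at most $2e^{-L\gamma^2/8}$. Since $\sum_j\|w_j\|_2\le s^2$, we conclude that
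$$\mathbb E_\mu\|R\|_2^2\le e^{-c\sqrt s}.\tag{5}$$

**Step 3: Sparse polynomials keep their norms.** Consider a nonconstant character of $\mathbb T^V$. If it involves a correction angle, condition on all rounds before the last one it involves. Its mean then has modulus at most $\gamma$.

Otherwise, let $\nu$ be its head frequency and let $Q$ be the set of its $l$ tail angles. Its mean vanishes unless $l\ge1$ and all its tail frequencies are $\pm1$. In that case the mean is $\mathbb E[e^{\mathrm i\langle\nu,\theta\rangle}\prod_{j\in Q}\beta_j]$.

For $l\ge6$, Hölder's inequality and the subgaussian moments of $\langle z_j,\xi\rangle$ bound this by $C\lambda^6\le Cs^{-3/2}$. For $l\le5$, removing the clipping changes it by at most $e^{-c\sqrt s}$, and (Z2) bounds the unclipped value by $\Lambda^Cs^{-l/2-|\nu|/4}$. By the parity condition, only $(l,|\nu|)=(1,1)$ and $(2,0)$ can exceed $\Lambda^Cs^{-3/2}$.

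Hence, away from frequency zero, $\hat\mu$ is uniformly within $\Lambda^Cs^{-3/2}$ of the function $g$ of Lemma D.1, where the symmetric matrix $G$ has the nonzero entries
$$G_{ij}=-\tfrac\lambda2z_j(i)\quad(i\text{ head},\ j\text{ tail}),\qquad G_{jj'}=\tfrac{\lambda^2}2\langle z_j,z_{j'}\rangle\quad(j\ne j'\text{ tail}).$$
Put $\eta=ks^{-3/2}+s^{-1/4}$. By (Z2), $\max|G_{ij}|\le\Lambda^Cs^{-3/4}$. By (Z3), $\|G\|_{(2k)}\le\Lambda^C(\sqrt\eta+\eta)$.

Let $f$ be a trigonometric polynomial with at most $2k$ terms and unit coefficient norm. The uniform error contributes at most $2k\Lambda^Cs^{-3/2}$ to $\mathbb E_\mu|f|^2$. Lemma D.1 therefore gives
$$\big|\mathbb E_\mu|f|^2-1\big|\le\Lambda^C(\sqrt\eta+\eta)\le\delta/2\tag{6}$$
for large $C_*$ and $s$.

**Step 4: Transfer to the DCT grid.** Convolve $\mu$ in each coordinate with the Fejér kernel of order $N=2^s$. The result has a trigonometric polynomial density $\varrho$, of degree less than $N$ in each variable, with $0\le\varrho\le N^V$.

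Property (6) persists, because translations preserve sparsity and coefficient norms. Property (5) persists with a smaller $c$, because the added angles change $R$ by at most $s^2\sqrt{2/N}$ in $L_2$.

Let $B=8kN$, $m=B^V$ and $\mathbf f=(1,B,\dots,B^{V-1})$. Consider the grid
$$\vartheta_t=\pi(t+\tfrac12)/m,\qquad-m\le t<m.$$
The grid average of $e^{\mathrm if\vartheta}$ vanishes unless $2m$ divides the integer $f$. If $0<\|\nu\|_\infty<B$, then $0<|\langle\nu,\mathbf f\rangle|<m$. So for any polynomial of degree less than $B$ in each variable, its average over the points $\vartheta_t\mathbf f$ equals its torus integral. In particular, $\varrho(\vartheta\mathbf f)$ is a probability density on the grid, and (5) holds for $R(\vartheta\mathbf f)$ under this density.

Property (6) also transfers. Take at most $2k$ frequencies that are distinct modulo $2m$. Join two of them if their difference is congruent to $\langle\nu,\mathbf f\rangle$ for some $\|\nu\|_\infty<N$. Exponentials in different components are orthogonal under the grid density.

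Within a component, each frequency is congruent to $f_0+\langle\nu_f,\mathbf f\rangle$, with distinct $\nu_f$ and $\|\nu_f\|_\infty\le2kN$. Congruent frequencies give the same function on the grid up to a constant sign. The squared modulus of the component, multiplied by $\varrho$, thus comes from a torus polynomial of degree at most $4kN+N<B$. Apply (6) to each component and add.

**Step 5: Choosing the frames.** Let $\psi_0=1$ and $\psi_f(\vartheta)=\sqrt2\cos f\vartheta$ for $1\le f<m$. The DCT is $M_{ft}=m^{-1/2}\psi_f(\vartheta_t)$, indexed by $0\le f,t<m$. A $k$-sparse combination of the $\psi_f$ is a sum of at most $2k$ exponentials with the same coefficient norm.

Draw $n=\lceil Ck^2\log m\rceil\le s^{15}$ independent points from the grid density, and replace each by its absolute value. With positive probability, all of the following hold.

- Every empirical inner product of $\psi_f$ and $\psi_{f'}$ is within $\delta/(2k)$ of its mean, by Hoeffding's inequality and a union bound.
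- The points are distinct, since each atom has mass at most $N^V/m\le8^{-V}$.
- The sum of $\|R(\vartheta\mathbf f)\|_2^2$ over the points is at most $e^{-c\sqrt s}$, by (5) and Markov's inequality.

Let $\Omega$ be the corresponding set of frames. The first property and Step 4 give $\mathrm{RIP}(k)$.

**Step 6: The competing tensor.** On the $m$ positive grid points, expand $\sqrt2\,R(\vartheta\mathbf f)\mathbf 1_\Omega(\vartheta)=\sum_fc_f\psi_f(\vartheta)$ with $c_f\in\mathbb R^s$. Cauchy–Schwarz and Parseval's identity give
$$\sum_f\|\iota(c_f)\|_1\le\sqrt{Dm}\,\Big(\sum_f\|c_f\|_2^2\Big)^{1/2}=\Big(2D\sum_{\vartheta\in\Omega}\|R(\vartheta\mathbf f)\|_2^2\Big)^{1/2}=o(1).$$

Form $\underline H$ by placing $\iota(w_j)$ at frequency $B^{j-1}$ for $j\le V$, and then subtracting $\iota(c_f)$ at every frequency $f$. All frames of $\underline H$ in $\Omega$ vanish exactly.

Let $\underline A$ consist of the $s$ head slices $\iota(e_i)$ at their frequencies. It belongs to $\mathbf T_{0,0}(s,\sqrt s)$ and agrees with $\underline A-\underline H$ on $\Omega$. By (4), for large $s$,
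$$F_{1,1}(\underline A-\underline H)\le\tfrac14s^{5/4}+4s^{3/4}+o(1)\le\tfrac12F_{1,1}(\underline A).\qquad\square$$
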